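# The Statistical Price of a Rank Surrogate in Patch-based 3D Poissonian Image Deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract**

Non-local low-rank models restore a blurry Poissonian image by applying a concave function $g$ to the singular values of groups of similar patches. In this paper, we determine how the restoration error depends on $g$. We study global minimizers, with a known background of at least one photon per voxel and with laterally overlapping cubes partitioned into groups. The error is the squared Hellinger distance between blurred intensities. For every blur, minimizing jointly over the image and the cube matching gives an error of at most $r\Gamma D$, up to logarithms. Here $r$ is the tubal rank of the groups, $D$ counts the degrees of freedom per unit of rank, and $\Gamma$ is the ratio of the values of $g$ at the peak and at the noise level. For bounded $r\ge2$ this is sharp for every $g$. If the grid and the cubes are large enough and the peak exceeds the background by a polylogarithmic factor, then averaging two adjacent voxels forces an error of $\min\{N,\Gamma D\}$ on $N$ voxels, up to logarithms, however the parameter and the matching are chosen. For this blur the tensor logarithmic Schatten-$p$ measure with small $\varepsilon$ is minimax up to logarithms. Every Schatten-$p$ penalty loses a power of the signal-to-noise ratio, until its error saturates near $N$.

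**Keywords:** tensor low-rank measure, non-local low-rank regularization, cube matching, Poisson noise, deblurring, minimax risk.

## 1 Introduction

Fluorescence microscope images are blurred by the optics and corrupted by photon noise. Non-local low-rank methods restore such images by stacking similar patches and penalizing a surrogate of the rank of each stack. Many surrogates are in use, including the nuclear norm, Schatten-$p$ quasi-norms, their weighted versions [2, 3] and the log-det function [4]. For 3D Poissonian deblurring, Lu et al. [1] introduced the tensor logarithmic Schatten-$p$ (t-log-$S_p$) measure, based on the t-SVD [5]. They argued that it approximates the rank better than the Schatten-$p$ quasi-norm, and reported strong experiments. Their analysis concerns stationary points of an algorithm. It leaves open how accurate the model is and whether the surrogate changes that accuracy.

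Existing guarantees cover other settings. Cai et al. [6] analyzed nuclear norm inpainting with overlapping patches, for fixed groups and under incoherence. Error bounds for non-convex surrogates are known for robust tensor recovery [7] and for denoising one matrix [8]. In regression, Rohde and Tsybakov [9] bounded the prediction error of Schatten-$p$ penalties by entropy methods, and Zhang and Zhang [10] treated general concave sparsity penalties. Raginsky et al. [11] gave oracle inequalities for Poisson likelihoods penalized by code lengths. Lower bounds are known for seminorm penalties [12] and for local minima of separable penalties [13]. None of these works treats overlapping patches whose grouping depends on the noisy data.

In this paper, we show that one number decides the worst-case accuracy of a surrogate $g$. It is the growth ratio $\Gamma=g(s_+)/g(s_-)$, where $s_+$ and $s_-$ are the sizes of a singular value at the peak intensity and at the noise level.

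The main contributions of this paper are as follows:

- We bound the metric entropy of the images that are nearly low-rank for *some* partition of their overlapping cubes (Proposition 3.3). Our bound does not pay for the group label of every cube.
- We prove an oracle inequality for global minimizers, for every concave $g$ and every blur, with the matching chosen from the data (Theorem 4.2). It needs no incoherence, restricted eigenvalue or singular value gap.
- We prove a lower bound for every $g$ under narrow in-plane blurs, at a polylogarithmic or larger dynamic range (Theorem 5.3). It holds even when an oracle chooses the parameter and the matching. For one fixed blur and bounded rank, the two bounds agree up to logarithms (Corollary 5.4). Thus the logarithm in [1] changes the rate of the Schatten-$p$ penalty, for every $p\in(0,1]$.

This paper is organized as follows. Section 2 introduces the model. Section 3 proves the entropy bound, and section 4 derives the error bound. Section 5 proves that the error bound is sharp. Section 6 concludes the paper.

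## 2 Non-local Low-rank Model with a General Rank Surrogate

In this section, we first fix the notation and then define the model and the growth ratio. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Preliminaries on tensors and cube matching

Images are real functions on the periodic grid $\mathbb Z_{N_1}\times\mathbb Z_{N_2}\times\mathbb Z_{N_3}$, which has $N$ voxels. The grid is cut into *slabs* of depth $n_3$, where $n_3\mid N_3$. A *cube* is an $m\times m\times n_3$ block of one slab at any lateral position, where $2\le m\le\min\{N_1,N_2\}$. Put $n_1=m^2$. There are $M=N/n_3$ cubes, and each voxel lies in $n_1$ of them.

**Definition 2.1** (Matching). *Let $n_2\ge2$ divide $N_1N_2$. A matching $G$ is a partition of the cubes of each slab into groups of $n_2$ cubes.*

As in [1], a group $S$ gives a tensor of size $n_1\times n_2\times n_3$. We apply the unitary DFT along its third mode and denote the frontal slices by $X_{S\omega}(x)\in\mathbb C^{n_1\times n_2}$, $\omega\in\mathbb Z_{n_3}$. The tubal rank is the largest rank of these slices. The column belonging to cube $j$ is written $x_{j\omega}$. A matching has $N/n_2$ slices in total, and

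$$\sum_{S\in G}\sum_\omega \operatorname{Re}\langle X_{S\omega}(x),X_{S\omega}(x')\rangle=n_1\langle x,x'\rangle. \tag{1}$$

We write

$$\nu=1+\frac{n_2}{n_1},\qquad D=\frac{\nu N}{n_2}=N\Big(\frac1{n_1}+\frac1{n_2}\Big).$$

### 2.2 Problem statement

A *blur* $H$ is a convolution with a kernel $h\ge0$ of sum one, so $\|H\|\le1$. Fix a background $b$ and a peak $P$ with $1\le b\le P$, and put $L=\log(3NP)$. For $x\in[0,P]^N$ let $\lambda(x)=Hx+b$. We observe independent counts

$$y_v\sim\mathrm{Poisson}(\lambda^*_v),\qquad \lambda^*=\lambda(x^*),\qquad x^*\in[0,P]^N.$$

The data fidelity term and the error are

$$F_y(x)=\sum_v\big(\lambda_v(x)-y_v\log\lambda_v(x)\big),\qquad d(x,x^*)=\big\|\sqrt{\lambda(x)}-\sqrt{\lambda^*}\big\|.$$

Put $\mathrm{KL}(x^*,x)=\mathbb E[F_y(x)-F_y(x^*)]$. We use the elementary bounds

$$d^2\le \mathrm{KL},\qquad d^2\le NP,\qquad \|H(x-x^*)\|^2\le8P\,d^2. \tag{2}$$

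Let $\mathcal X_r$ be the set of $x\in[0,P]^N$ for which some matching has all its groups of tubal rank at most $r$.

### 2.3 Rank surrogates and their properties

**Definition 2.2** (Growth ratio). *A rank surrogate is a nondecreasing concave function $g\not\equiv0$ on $[0,\infty)$ with $g(0)=0$. Its growth ratio is*

$$\Gamma=\frac{g(s_+)}{g(s_-)}\ge1,\qquad s_+=P\sqrt{n_1n_2},\quad s_-=\sqrt{b(n_1+n_2)}.$$

We study the model

$$\min_{x\in[0,P]^N,\;G}\ F_y(x)+\eta\,\Phi_G(x),\qquad \Phi_G(x)=\frac{\nu}{g(s_-)}\sum_{S\in G}\sum_{\omega,l} g\big(\sigma_l(X_{S\omega}(x))\big). \tag{3}$$

Minimizers exist by lower semicontinuity. For $g(\sigma)=\log(1+\sigma^p/\varepsilon)$, the penalty is the t-log-$S_p$ measure, up to an additive constant and rescalings of $\eta$ and $\varepsilon$. The count matrix $W$ of [1] equals $n_1I$ here. So (3) is model (21) of [1] with equal group weights, a background, a box constraint and a matching that is a partition.

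Table 1: Growth ratios for $0<p\le1$, where $Q=s_+/s_-=(P/\sqrt b)\sqrt{N/D}$

| Surrogate | $g(\sigma)$ | $\Gamma$ |
|---|---|---|
| Nuclear norm | $\sigma$ | $Q$ |
| Schatten-$p$ | $\sigma^p$ | $Q^p$ |
| t-log-$S_p$ with $\varepsilon\le s_-^p$ | $\log(1+\sigma^p/\varepsilon)$ | at most $1+p\log_2Q\le CL$ |
| Rank | $1_{\sigma>0}$ | $1$ |

We compare all surrogates with the capped nuclear norm

$$J_\theta(x)=\min_G\ \nu\sum_{S\in G}\sum_{\omega,l}\min\{\sigma_l(X_{S\omega}(x))/\theta,\,1\},\qquad J=J_{s_-}.$$

**Proposition 2.3.** *For every matching $G$, the following assertions hold:*

*(i) $J(x)\le\Phi_G(x)$ and $J(x)\le 2N$.*

*(ii) If $x\in[0,P]^N$ and all groups of $G$ have tubal rank at most $r$, then $\Phi_G(x)\le r\Gamma D$.*

*(iii) If $x\in[0,\sqrt b]^N$, then $\Phi_G(x)\le2N$.*

*(iv) For every matrix $X$ and $s>0$, $\sum_lg(\sigma_l(X))\ge\min\{\|X\|_F/s,1\}\,g(s)$.*

*Proof.* Concavity gives subadditivity and $g(\sigma)\ge\min\{\sigma/s,1\}g(s)$. These prove (iv) and the first claim of (i). The number of singular values, multiplied by $\nu$, is $D\min\{n_1,n_2\}\le2N$, which gives the second claim.

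In (ii), a group has at most $rn_3$ nonzero singular values, and their squares sum to at most $n_3s_+^2$. In (iii), the singular values of a group have mean square at most $b\max\{n_1,n_2\}\le s_-^2$. Jensen's inequality gives both bounds. □

## 3 Metric Entropy of Non-local Low-rank Images

Let $\mathcal N(T,\rho)$ be the Euclidean covering number of $T$ at radius $\rho$, and let $\gamma$ be a standard Gaussian vector. We recall four known results. The first three can be found in [16].

- **(T1)** If $f_1,\dots,f_k$ are $a$-Lipschitz, then $\mathbb E\max_if_i(\gamma)\le\max_i\mathbb Ef_i(\gamma)+a\sqrt{2\log k}$.
- **(T2)** (Sudakov) $\rho\sqrt{\log\mathcal N(T,\rho)}\le C\,\mathbb E\sup_{t\in T}\langle\gamma,t\rangle$.
- **(T3)** (Dudley) Let $\zeta$ have independent centered entries bounded by $B$. Let $T$ contain $0$ and lie in the ball of radius $\rho$ about $0$. With probability at least $1-2e^{-u^2}$,
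$$\sup_{t\in T}\langle\zeta,t\rangle\le CB\Big(\int_0^\rho\sqrt{\log\mathcal N(T,s)}\,ds+u\rho\Big).$$
- **(T4)** (Guruswami and Sinop [15]) Every real matrix $A$ has a set of at most $2k$ columns whose orthogonal projector $\Pi$ satisfies $\|(I-\Pi)A\|_F^2\le2\min_{\operatorname{rank}B\le k}\|A-B\|_F^2$.

Stacking real and imaginary parts gives (T4) for complex matrices with $4k$ columns.

### 3.1 Noise in adaptively matched groups

We first show that no choice of a group makes the noise much larger in operator norm than a matrix with independent entries. This is a version of the upper restricted isometry bound for partial random circulant matrices [14].

**Lemma 3.1.** *Let $\Xi=\max\|X_{S\omega}(\gamma)\|$, the maximum being over all $\omega$ and all sets $S$ of $n_2$ cubes in one slab. Then $\mathbb E\,\Xi\le CL^2\sqrt{n_1+n_2}$.*

*Proof.* Fix a slab and $\omega$. The real and imaginary parts of the DFT coefficients are each a white Gaussian field of variance at most one on the lateral torus. So it suffices to treat a real standard field $\gamma'$. For a vector $a$ on the torus put

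$$\psi(a)=\Big\|\Big(\sum_ja_j\gamma'(j+u)\Big)_{u\in\{0,\dots,m-1\}^2}\Big\|,\qquad |a|_*=\max_\chi\Big|\sum_ja_j\chi(j)\Big|,$$

where $\chi$ runs over the characters. We must bound the seminorm $\psi$ on the set $\mathcal A$ of real unit vectors with at most $n_2$ nonzero entries. We have $\mathbb E\psi(a)\le\sqrt{n_1}\|a\|$, and $\psi(a)$ is $|a|_*$-Lipschitz in $\gamma'$.

Each $a\in\mathcal A$ is the mean of a random element of $\{0,\pm\sqrt{n_2}e_j\}$. By Hoeffding's inequality, some average of $k$ such elements is within $C\sqrt{n_2L/k}$ of $a$ in $|\cdot|_*$. Hence $\mathcal A$ has a net $\mathcal A_k\subset\mathcal A$ of this radius with $\log|\mathcal A_k|\le CkL$.

Chain from $0$ through these nets for $k=1,2,4,\dots$, stopping when $k\ge N$. A link at level $k$ has Euclidean norm at most $2$ and $|\cdot|_*$-norm at most $C\sqrt{n_2L/k}$. By (T1), the expected maximum of $\psi$ over these links, and over all slabs and $\omega$, is at most $2\sqrt{n_1}+CL\sqrt{n_2}$. There are at most $CL$ levels. The remainder is at most $C\sqrt{n_2L/N}\,\|\gamma'\|$, whose expected maximum is at most $C\sqrt{n_2L}$. □

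### 3.2 Local width and covering numbers

The main difficulty is that two nearby images may be low-rank for unrelated matchings, so their difference need not be low-rank for either. We handle this by describing the subspaces of one image through a few cubes of the other.

**Lemma 3.2.** *Let $x^0\in\mathbb R^N$, $\theta>0$, $E\ge D$ and $\rho\ge\theta\sqrt{E/(n_1+n_2)}$. Then*

$$\mathbb E\sup\{\langle\gamma,x-x^0\rangle:\ J_\theta(x)\le E,\ \|x-x^0\|\le\rho\}\le CL^2\rho\sqrt E.$$

*Proof.* Take such an $x$ and a matching that attains $J_\theta(x)$. All sums of matrices below run over its slices. Write $X=X_{S\omega}(x)$ and $X^0=X_{S\omega}(x^0)$. Split $X=X'+X''$, where $X'$ keeps the $k_{S\omega}$ singular values larger than $\theta$. Since $\nu n_1=n_1+n_2$,

$$\sum k_{S\omega}\le E/\nu,\qquad \sum\|X''\|_*\le\theta E/\nu,\qquad \sum\|X''\|_F^2\le\theta^2E/\nu\le n_1\rho^2.$$

By (1), $\sum\|X^0-X'\|_F^2\le4n_1\rho^2$. By (T4), there are projectors $\Pi=\Pi_{S\omega}$, each onto the span of at most $4k_{S\omega}$ columns of $X^0$, such that

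$$\sum\|(I-\Pi)X^0\|_F^2\le8n_1\rho^2. \tag{4}$$

We expand $\langle\gamma,x-x^0\rangle$ by (1) and use

$$X-X^0=X''+(X'-\Pi X^0)-(I-\Pi)X^0. \tag{5}$$

First, the middle term has rank at most $5k_{S\omega}$, and $\sum\|X'-\Pi X^0\|_F^2\le24n_1\rho^2$. So the first two terms of (5) contribute at most

$$\frac{\Xi}{n_1}\Big(\frac{\theta E}{\nu}+\rho\sqrt{\frac{120\,n_1E}{\nu}}\Big)\le\frac{C\,\Xi\,\rho\sqrt E}{\sqrt{n_1+n_2}}.$$

Lemma 3.1 bounds the expectation of this by $CL^2\rho\sqrt E$.

Second, we treat the last term. Number the groups by $i$, and record the selected columns as a list $\pi$ of at most $4E/\nu$ triples $(i,\omega,j)$. There are at most $e^{CEL}$ lists. Since $x^0$ is fixed, a list determines all the projectors $\Pi_{i\omega}$. It therefore determines

$$w_{ji}=-\big((I-\Pi_{i\omega})x^0_{j\omega}\big)_\omega\in\mathbb C^{n_1n_3}$$

for every cube $j$ and every label $i$. With $\gamma_j=(\gamma_{j\omega})_\omega$, define

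$$f_\pi(\gamma)=\max\Big\{\sum_j\operatorname{Re}\langle\gamma_j,w_{j,i(j)}\rangle:\ \sum_j\|w_{j,i(j)}\|^2\le8n_1\rho^2\Big\}.$$

The maximum is over all labelings $i(\cdot)$, and lists with no admissible labeling are discarded. By (4), the last term of (5) contributes at most $n_1^{-1}\max_\pi f_\pi(\gamma)$.

For fixed $\pi$, each variable $\operatorname{Re}\langle\gamma_j,w_{ji}\rangle/\|w_{ji}\|$ with $w_{ji}\ne0$ is centered Gaussian with variance at most one. There are at most $N^2$ of them. The Cauchy–Schwarz inequality over the $M$ cubes gives $\mathbb Ef_\pi\le C\rho\sqrt{n_1ML}$. By (1), $f_\pi$ is $\sqrt8\,n_1\rho$-Lipschitz. Hence (T1) yields

$$n_1^{-1}\,\mathbb E\max_\pi f_\pi\le C\rho\sqrt L\big(\sqrt{M/n_1}+\sqrt E\big).$$

Since $M/n_1\le D\le E$, the lemma follows. □

**Proposition 3.3.** *For $E\ge D$ and $\rho\ge(NP)^{-2}$,*

$$\log\mathcal N\big(\{x\in[0,P]^N:J(x)\le E\},\rho\big)\le CL^5E\,(1+bE/\rho^2).$$

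*Proof.* Put $t=\min\{1,\rho^2/(bE)\}$ and $\theta=ts_-$. On this set $J_\theta\le E/t$, and $\theta\sqrt{(E/t)/(n_1+n_2)}=\sqrt{tbE}\le\rho$. By Lemma 3.2 and (T2), the part of the set in any ball of radius $\rho'\ge\rho$ is covered by $\exp(CL^4E/t)$ balls of radius $\rho'/2$. Starting from radius $P\sqrt N$, we reach $\rho$ after at most $CL$ halvings. □

## 4 Error Analysis of the Model

We first turn the entropy bound into a uniform bound on the likelihood. The passage to a midpoint in the proof is a standard device [17].

**Lemma 4.1.** *Let $H$ be any blur and let $\beta=\min_v\lambda_v^*$. With probability at least $1-(4NP)^{-1}$, every $x\in[0,P]^N$ satisfies*

$$F_y(x^*)-F_y(x)\le CL^5\big(d\sqrt E+E\sqrt{b/\beta}\big)-d^2/8, \tag{6}$$

*where $d=d(x,x^*)$ and $E=J(x)+D$.*

*Proof.* Put

$$\zeta_v=\frac{y_v-\lambda_v^*}{\sqrt{\lambda_v^*}},\qquad \varphi_v(x)=\sqrt{\lambda_v^*}\,\log\frac{\lambda_v(x)+\lambda_v^*}{2\lambda_v^*}.$$

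Let $\bar x=(x+x^*)/2$, so that $d(\bar x,x^*)\ge d/4$. Convexity of $F_y$ and (2) give

$$F_y(x^*)-F_y(x)\le2\big(F_y(x^*)-F_y(\bar x)\big)=2\langle\zeta,\varphi(x)\rangle-2\mathrm{KL}(x^*,\bar x)\le2\langle\zeta,\varphi(x)\rangle-d^2/8.$$

The function $\varphi_v$ is $1$-Lipschitz in $\sqrt{\lambda_v}$ and $\beta^{-1/2}$-Lipschitz in $\lambda_v$. Thus

$$\|\varphi(x)\|\le d,\qquad \|\varphi(x)-\varphi(x')\|\le\|x-x'\|/\sqrt\beta. \tag{7}$$

Since $\lambda_v^*\ge1$, Bernstein's inequality gives $\mathbb P(|\zeta_v|>t)\le2e^{-ct}$ for $t\ge1$. Truncate $\zeta$ at $CL$ and recenter it to get $\bar\zeta$. With probability at least $1-(8NP)^{-1}$ we have $\|\zeta-\bar\zeta\|\le1$. Replacing $\zeta$ by $\bar\zeta$ then changes $\langle\zeta,\varphi(x)\rangle$ by at most $d$.

Take dyadic values $E'\in[D,8N]$ and $\rho\in[(2P)^{-1/2},2\sqrt{NP}]$, and let

$$T=\{0\}\cup\{\varphi(x):J(x)\le E',\ d(x,x^*)\le\rho\}.$$

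At radii $s\ge(NP)^{-2}$, Proposition 3.3 and (7) give $\log\mathcal N(T,s)\le CL^5E'(1+bE'/(\beta s^2))$. At smaller radii we use $\log\mathcal N(T,s)\le N\log(3\rho/s)$. Since $b/\beta\ge1/(2P)$,

$$\int_0^\rho\sqrt{\log\mathcal N(T,s)}\,ds\le CL^{7/2}\big(\rho\sqrt{E'}+E'\sqrt{b/\beta}\big).$$

Apply (T3) with $B=CL$ and $u=C\sqrt L$, and take a union bound over the $O(L^2)$ pairs $(E',\rho)$. For a given $x$, choose the smallest $E'\ge E$ and the smallest $\rho\ge d$. If $d$ is below the range of $\rho$, the term $\rho\sqrt{E'}$ is absorbed by $E'\sqrt{b/\beta}$. This proves (6). □

**Theorem 4.2.** *There is an absolute constant $C_0$ such that, for every rank surrogate $g$, every blur $H$, every $x^*\in[0,P]^N$ and every $\eta\ge C_0L^{10}$, the following assertions hold:*

*(i) With probability at least $1-(4NP)^{-1}$, for all $x\in[0,P]^N$ and all matchings $G$,*

$$d^2(x,x^*)\le16\big[F_y(x)-F_y(x^*)+\eta\,\Phi_G(x)+\eta D\big].$$

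*(ii) Every global minimizer $(\hat x,\hat G)$ of (3) satisfies*

$$\mathbb E\,d^2(\hat x,x^*)\le C\min_{x,G}\big\{\mathrm{KL}(x^*,x)+\eta\,\Phi_G(x)+\eta D\big\}.$$

*(iii) If $x^*\in\mathcal X_r$ with $r\ge1$ and $\eta=C_0L^{10}$, then $\mathbb E\,d^2(\hat x,x^*)\le CL^{10}\,r\,\Gamma D$.*

*Proof.* (i) In (6), use $\beta\ge b$ and $CL^5d\sqrt E\le d^2/16+4C^2L^{10}E$. Then use $J\le\Phi_G$.

(ii) Fix $(x,G)$ and put $U=F_y(x)-F_y(x^*)$. On the event in (i), optimality gives

$$d^2(\hat x,x^*)\le16[U+\eta\Phi_G(x)+\eta D].$$

Since $\mathbb Ee^{-U}=1$, we have $\mathbb EU_-\le1$, and so $\mathbb EU_+\le\mathrm{KL}(x^*,x)+1$. By (2), the complementary event contributes at most $1$.

(iii) Take $x=x^*$ and apply Proposition 2.3 (ii). □

**Remark 4.3.** Assertion (i) also covers inexact minimization and heuristic matching. An objective value within $\Delta$ of the minimum adds $16\Delta$ to the bound. If $\hat G$ comes from any data-dependent rule and $\hat x$ minimizes (3) for that matching, then $d^2(\hat x,x^*)\le16\eta(\Phi_{\hat G}(x^*)+D)$ on the event in (i). For invertible $H$, (2) converts these bounds through $\|\hat x-x^*\|^2\le8P\|H^{-1}\|^2d^2$.

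## 5 Sharpness of the Error Bound

In this section, we first show that the factor $\Gamma$ is necessary for model (3). Then we show that the factor $rD$ is necessary for every method.

### 5.1 A lower bound for every surrogate

A small $\eta$ fits the noise in dark regions, and a large $\eta$ erases textures in bright regions. These two effects parallel the noise barrier and the large signal bias that Bellec [12] introduced for seminorm penalties. Put

$$\eta_0=2^{-13}\|h\|^2.$$

Call $\hat x$ an *$\eta$-solution* if it minimizes $F_y+\eta\Phi_G$ over $[0,P]^N$ for some matching $G$.

**Lemma 5.1.** *Let $H$ be any blur and let $x^*=0$. With probability at least $1/100$, every $\eta$-solution with $0\le\eta\le\eta_0$ satisfies $d^2(\hat x,0)\ge c\|h\|^4N$.*

*Proof.* Put $\xi=y-b$ and $Y=\sum_v(H^T\xi)_v^+$. Each $(H^T\xi)_v$ is centered, with variance $b\|h\|^2$ and fourth moment at most $4b^2\|h\|^4$. Hölder's inequality gives $\mathbb EY\ge N\sqrt b\|h\|/4$, and clearly $\mathbb EY^2\le N^2b\|h\|^2$. By the Paley–Zygmund and Markov inequalities, with probability at least $1/64-1/200>1/100$,

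$$Y\ge N\sqrt b\|h\|/8\qquad\text{and}\qquad\|\xi\|^2\le200Nb.$$

On this event $\sum_vy_v\le16Nb$.

Let $t=\sqrt b\|h\|/128$. Let $z$ equal $t$ where $H^T\xi>0$ and $0$ elsewhere. Since $\log(1+u)\ge u-u^2/2$ for $u\ge0$,

$$F_y(0)-F_y(z)\ge\frac{tY}{b}-\frac{8t^2N}{b}\ge2^{-11}\|h\|^2N.$$

Proposition 2.3 (iii) gives $\eta\Phi_G(z)\le2^{-12}\|h\|^2N$. Comparing $\hat x$ with $z$, we obtain

$$2^{-12}\|h\|^2N\le F_y(0)-F_y(\hat x)\le\sum_v\xi_v\log\frac{\lambda_v(\hat x)}{b}\le\frac{2\|\xi\|}{\sqrt b}\,d(\hat x,0).$$

The claim follows. □

A blur is *in-plane* if $h$ is supported on displacements $(w_1,w_2,0)$. Its *width* is $\varpi=\sum_wh_w(|w_1|+|w_2|)$. For a lateral frequency $k$, let $\delta=|\sum_wh_we^{ik\cdot(w_1,w_2)}|$ and put

$$V=\delta^2PN.$$

Up to constants, $V$ is the squared Hellinger size, after blurring, of a bright texture at frequency $k$. With $c_1$ small and $C_1$ large absolute constants, we assume

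$$n_3\ge2,\qquad \varpi\le c_1m,\qquad P\ge C_1L^{10}\|h\|^{-4}b,\qquad V\le c_1\|h\|^2\,\Gamma D. \tag{8}$$

**Lemma 5.2.** *Let $H$ be in-plane, and suppose that (8) holds and $V\ge1$. There is an image $x^*\in[0,P]^N$, of tubal rank at most $2$ for every matching, with the following property. With probability at least $1/2$, every $\eta$-solution with $\eta\ge\eta_0$ satisfies $d^2(\hat x,x^*)\ge cL^{-10}\|h\|^4V$.*

*Proof.* First, we construct the image. Let $s\in\{\pm1\}^{n_3}$ be uniformly random, with unitary DFT $\hat s$. Then $\mathbb E|\hat s(0)|^2=1$ and $\mathbb E|\hat s(\omega)|^4\le3$. By Markov's inequality, some $s$ satisfies both $|\hat s(0)|^2\le3n_3/4$ and $\sum_\omega|\hat s(\omega)|^4\le12n_3$. Subtract its mean and divide by two. This gives $f$ with

$$|f|\le1,\qquad \hat f(0)=0,\qquad \|f\|^2\ge n_3/16,\qquad \sum_\omega|\hat f(\omega)|^4\le n_3.$$

Repeat $f$ in every slab and put

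$$T(v)=\tfrac P4\cos\big(k\cdot(v_1,v_2)\big)f(v_3),\qquad z\equiv P/2,\qquad x^*=z+T.$$

Every slice of $x^*$ has rank at most $2$. Moreover,

$$\beta\ge P/4,\qquad H^THT=\delta^2T,\qquad P^2N/512\le\|T\|^2\le P^2N/16.$$

The variable $F_y(z)-F_y(x^*)$ has mean at most $2\|HT\|^2/P\le V/8$ and variance at most $32\|HT\|^2/P\le2V$. So it is at most $3V$ with probability at least $3/4$. We work on the intersection of this event with that of Lemma 4.1.

Let $\hat x$ be an $\eta$-solution for a matching $G$, and let $d=d(\hat x,x^*)$. We may assume $d^2\le c_2V$ for a small absolute constant $c_2$, since otherwise there is nothing to prove. By (2),

$$\|H(\hat x-x^*)\|\le\sqrt{8c_2}\,\delta P\sqrt N. \tag{9}$$

Second, we show that $\hat x$ pays for the texture. We have $|\langle\hat x-x^*,T\rangle|\le\|H(\hat x-x^*)\|\,\|T\|/\delta$. Hence (9) gives $\langle\hat x,T\rangle\ge\|T\|^2/2$.

Put $a_{S\omega}=\|X_{S\omega}(\hat x)\|_F/s_+$ for $\omega\ne0$, and $a_{S0}=0$. Write $\operatorname{avg}$ for the average over all slices. Since $\|X_{S\omega}(T)\|_F\le s_+|\hat f(\omega)|$, identity (1) gives

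$$\operatorname{avg}\big(a\,|\hat f|\big)\ge\frac{\langle\hat x,T\rangle}{P^2N}\ge2^{-10},\qquad \operatorname{avg}(a^2)\le1.$$

Hölder's inequality and $\operatorname{avg}|\hat f|^4\le1$ yield $\operatorname{avg}(a^{4/3})\ge c$. For $B\ge1$ we have

$$a^{4/3}\le B^{4/3}\min\{a,1\}+B^{-2/3}a^2.$$

Taking $B$ large gives $\operatorname{avg}\min\{a,1\}\ge c_3$, where $c_3$ does not depend on $c_1$ or $c_2$. By Proposition 2.3 (iv), the slices with $\omega\ne0$ contribute at least $c_3\Gamma D$ to $\Phi_G(\hat x)$.

Third, we compare the slices with $\omega=0$. Each group of $z$ has the single nonzero singular value $\sigma_0=\sqrt{n_3}\,s_+/2$, and $\Phi_G(z)\le\Gamma D$. Let $\mu_S$ be the mean entry of the tensor of $\hat x$ for the group $S$. Then $\|X_{S0}(\hat x)\|_F\ge(2\mu_S/P)\sigma_0$. By Proposition 2.3 (iv), these slices contribute at least

$$\Phi_G(z)\big(1-\operatorname{avg}_S|2\mu_S/P-1|\big).$$

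The means of $\hat x$ and $H\hat x$ over a cube differ by at most $P\varpi/m$. The mean of $Hx^*$ over a cube is $P/2$. So (9) gives

$$\operatorname{avg}_S|2\mu_S/P-1|\le2\varpi/m+2\sqrt{8c_2}\le c_3/2$$

when $c_1$ and $c_2$ are small. Altogether, $\Phi_G(\hat x)-\Phi_G(z)\ge c_3\Gamma D/2$. Put $E=\Phi_G(\hat x)+D$. Since $\Phi_G(z)+D\le2\Gamma D$,

$$\Phi_G(\hat x)-\Phi_G(z)\ge cE,\qquad E\ge c\,\Gamma D. \tag{10}$$

Lastly, we compare $\hat x$ with $z$ in (3). By (10) and (6),

$$c\,\eta_0E\le F_y(z)-F_y(\hat x)\le3V+CL^5d\sqrt E+CL^5E\sqrt{b/P}.$$

By (8) and (10), the first and last terms on the right are each at most a quarter of the left side. Therefore $d^2\ge cL^{-10}\|h\|^4E\ge cL^{-10}\|h\|^4V$. □

**Theorem 5.3.** *Let $g$ be any rank surrogate and let the number of slabs be even. Let $H$ be an in-plane blur and $k$ a lateral frequency such that (8) holds and $V\ge2$. Then there is an image $x^*\in\mathcal X_2$ with the following property. Choose $\eta\ge0$ and $G$ in any way, even as functions of both $y$ and $x^*$, and let $\hat x$ minimize $F_y+\eta\Phi_G$ over $[0,P]^N$. Then*

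$$\mathbb E\,d^2(\hat x,x^*)\ge cL^{-10}\|h\|^4\min\{N,V\}.$$

*Proof.* Let $x^*$ vanish on half of the slabs and equal the image of Lemma 5.2 on the other half. Neither the blur nor the groups connect different slabs. So $\hat x$ is an $\eta$-solution on each half, with the same $\eta$.

Halving the volume halves $N$, $D$ and $V$ and preserves (8). The events of Lemmas 5.1 and 5.2 concern different halves and are independent, so both occur with probability at least $1/200$. Then Lemma 5.1 applies if $\eta\le\eta_0$, and Lemma 5.2 applies otherwise. □

For the next statement, let $\mathcal R(g,H)=\inf_{\eta\ge0}\sup_{x^*\in\mathcal X_2}\mathbb E\,d^2(\hat x,x^*)$, where $\hat x$ is a global minimizer of (3).

**Corollary 5.4.** *Let $H_0$ average two voxels adjacent in the first coordinate. Suppose that the number of slabs is even and that*

$$n_3\ge2,\qquad m\ge C,\qquad P\ge CL^{10}b,\qquad N_1\ge Cm\sqrt P.$$

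*Then, for every rank surrogate $g$,*

$$cL^{-10}\min\{N,\Gamma D\}\le\mathcal R(g,H_0)\le\sup_H\mathcal R(g,H)\le CL^{10}\min\{N,\Gamma D\}.$$

*Proof.* The upper bound $CL^{10}\Gamma D$ is Theorem 4.2 (iii). For the bound $CN$, take $\eta=0$ and put $I(\lambda)=\sum_v(y_v\log(y_v/\lambda_v)-y_v+\lambda_v)$. Then $\|\sqrt y-\sqrt\lambda\|^2\le I(\lambda)$ and $I(\lambda(\hat x))\le I(\lambda^*)$. Hence $\mathbb Ed^2\le4\,\mathbb EI(\lambda^*)\le4N$.

For $H_0$ we have $\|h\|^2=\varpi=1/2$, and $\delta$ takes the values $|\cos(\pi j/N_1)|$. Put

$$\delta_*^2=\frac{c_1\min\{N,\Gamma D\}}{2PN}\ge\frac{c_1}{2Pm^2}.$$

The assumption on $N_1$ gives $\delta_*\ge2\pi/N_1$, so some frequency has $\delta\in[\delta_*/2,\delta_*]$. For this frequency (8) holds and $V\ge c_1\min\{N,\Gamma D\}/8$. Also $V\ge2$, because $N/n_1\ge N_1/m\ge C$. Theorem 5.3 gives the lower bound. □

### 5.2 Minimax optimality of the t-log-$S_p$ model

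**Proposition 5.5.** *Suppose that $m$ divides $N_1$ and $N_2$, that $n_1n_2\mid N_1N_2$, and that $r$ divides $m$ and $n_2$. If $h$ has $w$ nonzero entries, then every nonnegative estimator $\tilde x$ satisfies*

$$\sup_{x^*\in\mathcal X_r}\mathbb E\,d^2(\tilde x,x^*)\ge c\,rD/w^3.$$

*Proof.* We give two families of disjoint voxel sets, called atoms. In each family, every combination of their indicators with coefficients in $[0,P]$ lies in $\mathcal X_r$.

In the first family, the atoms are the $rN/n_1$ single voxels with lateral position in $m\mathbb Z\times(m/r)\mathbb Z$. Group together cubes whose corners are congruent modulo this lattice. Every slice then has at most $r$ nonzero rows.

In the second family, the atoms are the $rN/n_2$ orbits of a group of $n_2/r$ lateral translations. Form each group of cubes from $r$ orbits. Every slice then has at most $r$ distinct columns.

One family has at least $rD/2$ atoms. The blurred support of an atom meets that of at most $w^2$ atoms, itself included. So we can keep at least $rD/(2w^2)$ atoms with disjoint blurred supports. One atom at amplitude $P$ has squared distance at least $P\|h\|^2/8\ge1/(8w)$ from the zero image. Choose the amplitude so that this squared distance equals $1/(8w)$, and switch the atoms on and off independently.

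The error is additive over the disjoint supports. Two neighboring hypotheses have Hellinger affinity $e^{-1/(16w)}$. Assouad's lemma [18] therefore gives an error of at least $c/w$ per atom. □

**Corollary 5.6.** *Let $0<p\le1$.*

*(i) The t-log-$S_p$ model with $0<\varepsilon\le s_-^p$ and $\eta=C_0L^{10}$ has risk at most $CL^{11}rD$ on $\mathcal X_r$, for every $r\ge1$ and every blur. Under the assumptions of Proposition 5.5, it is minimax up to the factor $CL^{11}w^3$.*

*(ii) Under the assumptions of Corollary 5.4, the Schatten-$p$ model with blur $H_0$ has worst-case risk at least $cL^{-10}\min\{N,Q^pD\}$ on $\mathcal X_2$, however it is tuned.*

*Proof.* Combine Table 1 with Theorem 4.2 (iii) and Proposition 5.5 for (i), and with Theorem 5.3 at the frequency chosen in Corollary 5.4 for (ii). □

## 6 Conclusion

In this paper, we bounded the error of non-local low-rank Poissonian deblurring for every concave rank surrogate and every blur, with the cube matching chosen from the data. Under the conditions of Corollary 5.4, the worst-case error is $\min\{N,D\,g(s_+)/g(s_-)\}$ up to logarithms. Every power of the singular values therefore loses a polynomial factor, until the error saturates, and the logarithm in the t-log-$S_p$ measure removes this loss.

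The results concern global or nearly global minimizers, and we do not show that the alternating algorithm of [1] reaches them. The lower bound involving $\Gamma$ is proved for in-plane blurs and is sharp for bounded rank. The powers of $L$ are not optimized, so the bounds describe rates and do not give numerical guarantees at practical cube sizes.
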